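\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Approximating the Optimal Value of a Linear Neutral Stochastic
Control Problem is NEXP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
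We study Wei's scalar state-linear control problem for neutral stochastic
functional differential equations, in which the delay measure of the neutral
term also acts on the past controls in the diffusion. The input consists of
constant rational coefficients, a finite control set and any finite number of
point delays. We prove that approximating the optimal value within $1/N$,
with $N$ in unary, is NEXP-complete. The problem remains hard with four control
values and all data in unary. Hence, without any unproved hypothesis, no
deterministic algorithm solves it in polynomial time. The proof rests on an
explicit expansion of the value for short delays and weak drift. Motzkin's
density of sets with missing differences appears in this expansion, and we
show that approximating this density is NEXP-complete as well.
\end{abstract}

\textbf{Keywords}: Neutral stochastic functional differential equations,
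optimal control, optimal value, computational complexity, sets with missing
differences

\textbf{Mathematics Subject Classification (2020)}: 93E20, 34K40, 34K50, 68Q17

\section{Introduction}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration
$\{\cF_t\}_{t\ge0}$. We normalize the largest delay to $1$ and the horizon to
$2$. For a finite measure $\nu$ on $[0,\infty)$ write
$(\nu*f)(t)=\int f(t-r)\,\nu(dr)$.

Our subject is the controlled neutral stochastic functional differential
equation
\begin{equation}\label{eq}
\left\{
\begin{aligned}
&d\big[X(t)-\kappa(\mu*X)(t)\big]=\big[a(u(t))X(t)+b(u(t))X(t-1)\big]\,dt\\
&\qquad\qquad+\big[c(u(t))X(t)-\kappa\big(\mu*(c(u)X)\big)(t)\big]\,dW(t),
\quad t\in[0,2];\\
&X(0)=1;\qquad X(t)=0,\quad t<0.
\end{aligned}
\right.
\end{equation}
Here $\kappa\in[0,\frac12]$, $\mu$ is a probability measure on $(0,1]$, $U$ is
a finite set, $a,b:U\to[0,1]$ and $c:U\to[-1,1]$. A control $u$ is any
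progressively measurable $U$-valued process, and the optimal value is
\[
V:=\sup_u E[X(2)].
\]
This is Problem (C1) of Wei \cite{Wei1} with constant coefficients and no
running reward.

If $\kappa=0$ and $b=0$, problems of this kind are solved by a scalar backward
stochastic differential equation (BSDE); see El Karoui, Peng and Quenez
\cite{EPQ}. If $\kappa=0$ and $b$ does not depend on the control, the
anticipated BSDEs of Peng and Yang \cite{PY} serve the same purpose. Wei
introduced neutral backward equations in order to extend these results to
\eqref{eq}, and chose the form of the diffusion with a duality between forward
and backward equations in view. The resulting formula for $V$
\cite[Proposition 4.3]{Wei1} does not hold in general (Remark \ref{counter}
below). The question is whether some other usable formula does.

Much work on stochastic control with delay goes around this question. Maximum
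principles give necessary conditions; see Wei \cite{Wei2} and Meng, Shi, Wang
and Zhang \cite{MSWZ}. Larssen and Risebro \cite{LR} and Bauer and Rieder
\cite{BR} identify problems that reduce to finite dimensions. The numerical
methods of Kushner \cite{Ku} and Fischer and Nappo \cite{FN} are general, but
use state spaces whose dimension grows with the accuracy.

Lower bounds are known for other models. Toker and \"Ozbay \cite{TO} proved
that some robust stability questions for linear systems with several delays
are NP-hard. Finite-horizon Markov decision problems are P-complete, and
become PSPACE-complete under partial observation \cite{PT}. They become
complete for nondeterministic exponential time (NEXP) when two controllers
have different information \cite{BGIZ}. Unlike hardness for NP or PSPACE,
hardness for NEXP excludes polynomial-time algorithms unconditionally.

We show that \eqref{eq} reaches this last level, although it is scalar and
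linear in the state and has one fully informed controller. When the rational
coefficients and a finitely supported $\mu$ form the input, approximating $V$
is NEXP-complete (Theorems \ref{hard} and \ref{member}). No formula for $V$
can therefore be evaluated in polynomial time on this class
(Corollary \ref{uncond}). The lower bound uses a growing number of delays.

The cause is the special diffusion. Its square depends on correlations between
the values of the control at times that differ by the delays. It is known from
deterministic relaxation theory that such correlations survive arbitrarily
fast switching \cite{RV}. With $m$ delays, a rapidly switching control can
hold a table of size exponential in $m$. We arrange that the variance of the
noise checks this table as a proof, in the manner of Babai, Fortnow and Lund
\cite{BFL}.

Section 2 computes $V$ for short delays and weak drift, and relates it to
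Motzkin's density. Section 3 proves that this density is NEXP-complete to
approximate. Section 4 applies this to $V$, proves the matching upper bound,
and discusses general delay measures.

\section{The Optimal Value for Short Delays}

We first rewrite \eqref{eq}. The letter $C$ and the symbol $O(\cdot)$ refer to
absolute constants. Put
\[
\beta:=\frac1{1-\kappa},\qquad R:=\sum_{j\ge0}\kappa^j\mu^{*j},\qquad
Y:=X-\kappa\,\mu*X .
\]
The measure $R$ has mass $\beta\le2$, and $X=R*Y$. Thus \eqref{eq} reads
\begin{equation}\label{Y}
dY(t)=\mathsf b(t,Y,u)\,dt+\mathsf s(t,Y,u)\,dW(t),\qquad Y(0)=1,
\end{equation}
with $Y=0$ on $(-\infty,0)$. Each of $\mathsf b(t,y,u)$ and $\mathsf s(t,y,u)$
is an integral of the path $y$ on $[0,t]$, with bounded weights, against a
deterministic measure of mass at most $C$. By Picard iteration, \eqref{Y} has
a unique solution, and uniformly in $u$,
\begin{equation}\label{mom}
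E\sup_{t\le2}|Y(t)|^2\le C,\qquad E|Y(t)-Y(t')|^2\le C|t-t'|
\quad(t,t'\in[0,2]).
\end{equation}

In this section we assume the following.

\medskip
$(H)$ The measure $\mu$ is carried by $(0,\lambda]$, where $\lambda\le1$. For a
nonempty finite set $K\subset[-1,1]$ and some $\tau\in[0,1]$, we have
$U=K\times\{0,1\}$ and
\[
c(v,w)=v,\qquad a(v,w)=\tau w,\qquad b(v,w)=\tau(1-w).
\]

Define
\[
\Gamma(L):=\sup_{v}\int_0^L(v-\kappa\,\mu*v)^2\,dt,
\]
where $v$ runs over the Borel functions $\bR\to K$.

\begin{lem}\label{gamma}
The limit $\gamma:=\lim_{L\to\infty}\Gamma(L)/L$ exists and is unchanged when
$\mu$ is dilated. We have $\gamma L\le\Gamma(L)\le\gamma L+3\lambda$. Moreover,
there is a Borel function $v:\bR\to K$ such that
$(v-\kappa\,\mu*v)^2$ has integral at least $\gamma-7\sqrt\lambda$ over every
interval of length one.
\end{lem}

\begin{proof}
The function $\Gamma$ is subadditive, so $\gamma$ exists and equals
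$\inf_L\Gamma(L)/L$. Invariance under dilation follows by changing the time
scale. The integrand lies in $[0,3]$, and at time $t$ it depends only on $v$
on $[t-\lambda,t]$. Replacing $v$ by the periodic extension of $v|_{[0,L)}$
therefore lowers the integral over $[0,L]$ by at most $3\lambda$. For a
periodic function, the mean of the integrand is at most $\gamma$. Hence
$\Gamma(L)\le\gamma L+3\lambda$.

With $L=\sqrt\lambda$, the same construction gives a periodic $v$ whose
integral over a period is at least $\gamma L-4\lambda$. A unit interval
contains $\lfloor1/L\rfloor$ periods, which gives the last assertion.
\end{proof}

Let $\Phi$ be the standard normal distribution function.

\begin{thm}\label{value}
Under $(H)$,
\[
V=\beta+\tau\beta^2\Big[1+2\Phi\big(\tfrac12\beta\sqrt\gamma\,\big)\Big]
+O\big(\tau^2+\lambda^{1/4}\big).
\]
\end{thm}

\begin{proof}
\textbf{Step 1}. Approximation by an exponential martingale.

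Fix a control $(v,w)$. Extend $v$ to negative times by any deterministic
$K$-valued Borel function; this does not affect \eqref{eq}. By \eqref{mom},
\[
E|Y(t-r)-Y(t)|^2\le C\big(r+\mathbf 1_{\{r>t\}}\big),\qquad r\ge0,\ t\in[0,2].
\]
The first moment of $R$ is at most $2\lambda$. Jensen's inequality gives, for
$0\le r\le\lambda$,
\begin{equation}\label{XY}
\int_0^2E|X(t-r)-\beta Y(t)|^2\,dt\le C\lambda,\qquad
E|X(2)-\beta Y(2)|^2\le C\lambda .
\end{equation}
Put $\sigma:=\beta(v-\kappa\,\mu*v)$, so that $|\sigma|\le3$. By \eqref{XY},
$E\int_0^2|\mathsf s-\sigma Y|^2dt\le C\lambda$. Also
$E\int_0^2|\mathsf b|^2dt\le C\tau^2$. Let $\cE$ solve $d\cE=\sigma\cE\,dW$
with $\cE(0)=1$, and set $\cE=0$ on $(-\infty,0)$. Gronwall's inequality gives
$\sup_tE|Y(t)-\cE(t)|^2\le C(\tau^2+\lambda)$. Take expectations in \eqref{Y}
and use \eqref{XY} again. We obtain
\begin{equation}\label{first}
E[X(2)]=\beta+\tau\beta^2\int_0^2
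E\big[w(t)\cE(t)+(1-w(t))\cE(t-1)\big]\,dt+O(\tau^2+\sqrt\lambda).
\end{equation}

\textbf{Step 2}. Optimization.

For a given process $v$, the process $\cE$ does not depend on $w$. The best
$w$ makes the integral in \eqref{first} equal to
\[
1+\int_1^2E\max\{\cE(t),\cE(t-1)\}\,dt .
\]
For $r\ge0$ put
\[
\psi(r):=E\max\{1,\exp(W(r)-r/2)\}=2\Phi(\sqrt r/2).
\]
Fix $t\in[1,2]$. By Lemma \ref{gamma}, on every path
\[
\Theta:=\int_{t-1}^t\sigma^2\le\beta^2(\gamma+3\lambda).
\]
We compare variances by a time change, as in Hobson \cite{Ho}. By the
Dambis--Dubins--Schwarz theorem \cite[Chapter V]{RY},
$\cE(t)/\cE(t-1)=\exp(\tilde W(\Theta)-\Theta/2)$. Here $\tilde W$ is a
Brownian motion, and $\Theta$ a stopping time, in a filtration whose initial
$\sigma$-field contains $\cF_{t-1}$. The process
$\max\{1,\exp(\tilde W(r)-r/2)\}$ is a submartingale, and $E\cE(t-1)=1$.
Therefore
\[
E\max\{\cE(t),\cE(t-1)\}\le\psi\big(\beta^2(\gamma+3\lambda)\big).
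\]
For the deterministic $v$ of Lemma \ref{gamma}, the left side equals
$\psi(\Theta)$ with $\Theta\ge\beta^2(\gamma-7\sqrt\lambda)$. Since $\psi$ is
increasing and $\frac12$-H\"older, the theorem follows.
\end{proof}

\begin{rmk}\label{counter}
Take $\kappa=0$, $K=\{0\}$ and $\tau>0$. Then $X$ is nondecreasing, so
$X'\le\tau X$ and $V=\exp(2\tau)$. The backward equation of
\cite[Proposition 4.3]{Wei1} becomes
\[
-\bar Y'(t)=\tau\bar Y(t)+\tau\bar Y(t+1),\qquad \bar Y(2)=1,\qquad
\bar Y=0\ \text{on }(2,3].
\]
It gives $\bar Y(0)=\exp(2\tau)+\tau\exp(\tau)>V$. The reason is that $u(t+1)$
enters the generator both at time $t$ and at time $t+1$, and the two
occurrences are optimized separately.
\end{rmk}

Let $D\subset(0,\infty)$ be finite and nonempty. A set \emph{avoids} $D$ if no
two of its points differ by an element of $D$. Define
\[
\alpha(D):=\lim_{L\to\infty}\frac1L
\sup\big\{|A|:\ A\subset[0,L]\text{ is Borel and avoids }D\big\}.
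\]
The limit exists by subadditivity and is invariant under dilations of $D$.
Suppose that $D$ consists of integers. Splitting $\bR$ into cosets of $\bZ$
shows that $\alpha(D)$ is then the largest density of a set of integers that
avoids $D$. Determining this number is Motzkin's problem; see Cantor and
Gordon \cite{CG}.

\begin{cor}\label{motz}
Let $D\subset(0,1]$ have $m$ elements, and let $0<\kappa\le\frac14$. In $(H)$
take
\[
K=\{-1,\ 1-4\kappa(1-1/m)\},\qquad \tau=\kappa^2,\qquad\lambda=\kappa^{16},
\]
and let $\mu$ be uniform on $\lambda D$. Then
\[
V=\beta+\kappa^2\beta^2\big[1+2\Phi(\tfrac12)\big]
+4\Phi'(\tfrac12)\,\frac{\kappa^3}{m}\,\alpha(D)+O(\kappa^4).
\]
\end{cor}

\begin{proof}
To compute $\gamma$ we may take $\mu$ uniform on $D$. Write
$v=2\chi-1-4\kappa(1-1/m)\chi$ with $\chi:\bR\to\{0,1\}$. Then
\[
(v-\kappa\,\mu*v)^2=1-2\kappa-8\kappa(1-1/m)\chi+4\kappa\chi
+4\kappa\,\mu*\chi-8\kappa\,\chi\,(\mu*\chi)+O(\kappa^2).
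\]
The integrals of $\chi$ and $\mu*\chi$ over $[0,L]$ differ by at most $1$. So
the integral of the left side over $[0,L]$ is
\[
(1-2\kappa)L+\frac{8\kappa}{m}
\int_0^L\chi(t)\Big(1-\sum_{r\in D}\chi(t-r)\Big)dt+O(\kappa^2L+1).
\]
The last integral is at most the measure of
\[
\{t\in[0,L]:\ \chi(t)=1,\ \chi(t-r)=0\text{ for all }r\in D\},
\]
and this set avoids $D$. The integral equals $|A|$ if $\chi=\mathbf 1_A$ and
$A\subset[0,L]$ avoids $D$. Hence
\begin{equation}\label{ga}
\gamma=1-2\kappa+\frac{8\kappa}{m}\alpha(D)+O(\kappa^2).
\end{equation}
It follows that $\beta\sqrt\gamma=1+4\kappa\alpha(D)/m+O(\kappa^2)$. Now apply
Theorem \ref{value}.
\end{proof}

\section{The Complexity of Motzkin's Density}

This section is deterministic. We begin by fixing what it means to approximate
a number.

\begin{defn}
Let $\mathsf V$ be a real function of finitely many rational data. The input of
the \emph{gap problem} for $\mathsf V$ consists of the data, a rational
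$\theta$, and a positive integer $N$ written in unary. One must accept if
$\mathsf V\ge\theta+1/N$ and reject if $\mathsf V\le\theta$.

The problem is \emph{in NEXP} if a nondeterministic algorithm does this in time
$2^{\poly(\ell)}$, where $\ell$ is the length of the input. It is
\emph{NEXP-hard} if every language in NEXP has a polynomial-time many-one
reduction to these two cases. It is \emph{NEXP-complete} if both hold.
Numerators and denominators are written in binary unless we say otherwise.
\end{defn}

We use the following theorem of Babai, Fortnow and Lund
\cite[Proposition 4.2]{BFL}. Given a Boolean formula $\Psi$ in $r+3s+3$
variables, it is NEXP-complete to decide whether some
$\phi:\{0,1\}^s\to\{0,1\}$ makes
\[
\Psi\big(x^0,x^1,x^2,x^3,\phi(x^1),\phi(x^2),\phi(x^3)\big)
\]
true for all $x^0\in\{0,1\}^r$ and $x^1,x^2,x^3\in\{0,1\}^s$. If so, $\Psi$ is
called \emph{oracle satisfiable}.

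We also use the Schwartz--Zippel lemma: a nonzero polynomial of total degree
$d$ vanishes on at most a fraction $d/p$ of $\bF_p^k$.

The first lemma is a simple form of the axis-parallel low-degree test of
\cite{BFL,PS}. An \emph{$i$-line} is a line parallel to the $i$th coordinate
axis.

\begin{lem}\label{test}
Let $k,e\ge1$, let $0\le e_1,\dots,e_k\le e$, and let $p\ge4k(e+2)$ be prime.
For $f:\bF_p^k\to\bF_p$, let $\eta_i$ be the fraction of $i$-lines on which $f$
is not a polynomial of degree at most $e_i$. Let $\dist(f)$ be the least
fraction of points at which $f$ differs from a polynomial of degree at most
$e_i$ in $x_i$ for each $i$. Then, with $\vartheta:=1/(4(e+2))$,
\[
\min\{\dist(f),\vartheta\}\le2\sum_i\eta_i .
\]
\end{lem}

\begin{proof}
Put $\rho=1-e/p$, so that $\rho^{-k}\le2$. For functions of $j\le k$ variables
we prove the bound $\rho^{-j}\sum_{i\le j}\eta_i$ by induction on $j$. The case
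$j=0$ is trivial.

Let $f_z$ be the restriction of $f$ to $x_j=z$. Put
$\eps_z=\min\{\dist(f_z),\vartheta\}$, and let $\bar\eps$ be the mean of the
$\eps_z$. By the induction hypothesis it suffices to show
\[
\min\{\dist(f),\vartheta\}\le\eta_j+\bar\eps/\rho .
\]
We may assume that the right side is less than $\vartheta$. Let
$S=\{z:\eps_z<\vartheta\}$ and $\omega=1-|S|/p$. Then
$\omega\le\bar\eps/\vartheta<\rho$, so $|S|>e$.

For $z\in S$ let $g_z$ be a nearest polynomial to $f_z$. Interpolate $e_j+1$ of
the $g_z$ by a polynomial $g$ of degree at most $e_j$ in $x_j$. For any other
$z\in S$, the polynomials $g(\cdot,z)$ and $g_z$ agree on a fraction at least
$1-\eta_j-(e+2)\vartheta\ge\frac12$ of the points. Hence they are equal.

Consider a $j$-line on which $f$ has degree at most $e_j$ but is not equal to
$g$. On this line $f\ne g$ for at least $|S|-e=p(\rho-\omega)$ values
$z\in S$. The fraction of such lines is therefore at most
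\[
\frac{\sum_{z\in S}\eps_z}{p(\rho-\omega)}
=\frac{\bar\eps-\omega\vartheta}{\rho-\omega}\le\frac{\bar\eps}{\rho},
\]
where the last step uses $\bar\eps\le\rho\vartheta$. Adding the fraction
$\eta_j$ of the $j$-lines on which $f$ does not have degree at most $e_j$
completes the induction.
\end{proof}

The second lemma lets us recover labels from differences alone. Codenotti,
Gerace and Vigna \cite{CGV} used sets with distinct sums in this way to prove
NP-hardness of the clique problem for circulant graphs.

For $M\ge1$ put $B=4M^2$, and define
\[
z_v=v+Bv^2+B^2v^3\quad(1\le v\le M),\qquad P=3z_M+1,\qquad
Z=\{z_1,\dots,z_M\}\subset\bZ_P .
\]
A \emph{frame} is a pair $(o,\epsilon)\in\bZ_P\times\{\pm1\}$. It
\emph{covers} the subsets of $o+\epsilon Z$.

\begin{lem}\label{frame}
(i) Each nonzero element of $Z-Z$ equals $z_{v'}-z_v$ for exactly one ordered
pair $(v,v')$.

(ii) A subset of $\bZ_P$ whose differences all lie in $Z-Z$ is covered by a
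frame.

(iii) A set with at least three points is covered by at most one frame.
\end{lem}

\begin{proof}
A sum of three of the $z_v$ is less than $P$. Its expansion in base $B$ gives
the first three power sums of the indices. Hence it determines the multiset of
indices. The same follows for sums of two, and this proves (i).

Two distinct frames of equal sign cover at most one common point, by (i). Two
frames of opposite signs cover at most two, because a common point gives a
representation of a fixed residue as a sum of two $z_v$. This proves (iii).

For (ii), translate the set so that it contains $0$. Let $z_i-z_j$ and
$z_{i'}-z_{j'}$ be two of its nonzero elements. Their difference is some
$z_k-z_l$, so $\{i,j',l\}=\{j,i',k\}$ as multisets. Suppose that $i\ne i'$ and
$j\ne j'$. Since $i\ne j$ and $i'\ne j'$, we get $i=j'=k$. Then $k$ occurs
twice on the left and once on the right, which is impossible. So any two of
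the pairs $(i,j)$ share a coordinate. It follows that they all have the same
$i$ or all have the same $j$. The set thus lies in $z_i-Z$ or in $Z-z_j$.
\end{proof}

\begin{thm}\label{motzhard}
The gap problem for $\alpha(D)$, with $D$ a finite set of positive rationals,
is NEXP-complete. It remains NEXP-hard for $D\subset(0,1]$ written in unary.
\end{thm}

\begin{proof}
For membership, dilate $D$ to a set of integers with maximum
$d_*\le2^{\poly(\ell)}$. Let $s_L$ be the largest size of a subset of
$\{1,\dots,L\}$ that avoids $D$. Then $s_L/(L+d_*)\le\alpha(D)\le s_L/L$. So it
is enough to guess such a subset for $L=4Nd_*$.

For hardness, fix a formula $\Psi$ as above, with $s\ge1$, written with
$\wedge$ and $\neg$. Let $k=r+3s$, and let $e\ge2$ be the length of $\Psi$.
Choose a prime $p$ between $4k(e+2)$ and $8k(e+2)$.

\medskip
\textbf{Step 1}. Polynomial identities.

We arithmetize as in \cite{BFL}. Vanishing on the Boolean cube is certified as
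in \cite{Al,BS}.

In $\neg\Psi$, replace $\wedge$ by multiplication and $\neg y$ by $1-y$. This
gives a formula for a polynomial $\Pi$ over $\bF_p$ of total degree at most
$e$. At a Boolean point, $\Pi$ vanishes exactly when $\Psi$ is true. Write
$x=(x^0,x^1,x^2,x^3)\in\bF_p^k$ and
$\operatorname{eq}(y,y')=\prod_i(1-y_i-y_i'+2y_iy_i')$. Put
\[
\begin{aligned}
G_1&=F_1(F_1-1), & G_2&=\operatorname{eq}(x^1,x^2)(F_1-F_2),\\
G_3&=\operatorname{eq}(x^1,x^3)(F_1-F_3), & G_4&=\Pi(x,F_1,F_2,F_3).
\end{aligned}
\]
Consider the system
\begin{equation}\label{id}
G_\nu=\sum_{i=1}^kx_i(x_i-1)Q_{\nu i},\qquad\nu=1,\dots,4,
\end{equation}
in the $4k+3$ unknown polynomials $F_j$ and $Q_{\nu i}$. We require $F_j$ to
have degree at most $1$ in each variable of $x^j$ and degree $0$ in the other
variables. We require $Q_{\nu i}$ to have degree at most $e$ in each variable.
Both sides of \eqref{id} then have total degree at most $k(e+2)\le p/4$.

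The system is solvable if and only if $\Psi$ is oracle satisfiable. Indeed,
\eqref{id} makes every $G_\nu$ vanish on $\{0,1\}^k$. Then $F_1,F_2,F_3$
restrict to one Boolean function $\phi$, and $\phi$ satisfies $\Psi$.
Conversely, given $\phi$, let $F_j$ be its multilinear extension in the
variables $x^j$. Each $G_\nu$ has degree at most $e$ in each variable and
vanishes on $\{0,1\}^k$. Divide it successively by the $x_i(x_i-1)$. The
remainder is multilinear and vanishes on $\{0,1\}^k$, so it is zero.

\medskip
\textbf{Step 2}. Tiles and cliques.

Consider records that consist of a point $\xi\in\bF_p^k$ and, for each unknown
$F$ and each $i\le k$, a univariate polynomial $g_{F,i}$ of the degree allowed
to $F$ in $x_i$. We call a record a \emph{tile} if two conditions hold:
\begin{itemize}
\item for each $F$, the number $g_{F,i}(\xi_i)$ does not depend on $i$; we
call it the \emph{value} of $F$;
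\item these values satisfy \eqref{id} at $x=\xi$.
\end{itemize}
Let $\be_i$ be the $i$th unit vector. An ordered pair of tiles $(T,T')$
\emph{matches in direction $i$} if $\xi'=\xi+\be_i$ and $g'_{F,i}=g_{F,i}$ for
all $F$. Restricting a solution of \eqref{id} to the lines through $x$ gives
tiles $T(x)$, $x\in\bF_p^k$, such that $(T(x),T(x+\be_i))$ matches in
direction $i$.

We turn tiles into cliques, following \cite{FGLSS}. Construct a Boolean circuit
of polynomial size and fan-in at most two. It checks that its input encodes a
tile, and it also computes all the points $\xi+\be_i$. For each wire make a
group of two vertices, one for each value of the wire. For each gate make a
group whose vertices are the consistent assignments to the wires of that gate.
At the accepting gate keep only the accepting assignments. Let there be
$n\ge3$ groups, and number the vertices $1,\dots,M$.

Two vertices are \emph{compatible} if they lie in different groups and give no
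wire two different values. A clique of compatible vertices has at most $n$
elements, and the cliques of size $n$ correspond to the tiles.

Matching in direction $i$ is a list of equalities, each between a wire for $T$
and a wire for $T'$. Call an ordered pair of vertices $(v,v')$
\emph{$i$-compatible} unless both belong to wire groups and together violate
one of these equalities. Every pair $(v,v)$ is $i$-compatible. Two tiles with
cliques $\cC,\cC'$ match in direction $i$ exactly when all pairs in
$\cC\times\cC'$ are $i$-compatible.

\medskip
\textbf{Step 3}. The set $D$.

With $z_v$ and $P$ as in Lemma \ref{frame}, define subsets of $\bZ_P$ by
\[
\Delta_0=\{z_{v'}-z_v:\ v,v'\text{ compatible}\},\qquad
\Delta_i=\{z_{v'}-z_v:\ (v,v')\text{ is $i$-compatible}\}.
\]
Put
\[
\eta=\frac1{20k^2(4k+3)(e+2)} .
\]
Choose primes $q_1<\dots<q_k<q_0$ of polynomial magnitude with
$q_1\ge4knp/\eta$ and $q_0>Pq_k$. Let $D$ consist of the numbers
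\[
\frac j{q_0}\quad(0<j<P,\ j\bmod P\notin\Delta_0)
\qquad\text{and}\qquad
\frac1{q_i}+\frac j{q_0}\quad(1\le i\le k,\ |j|<P,\ j\bmod P\notin\Delta_i).
\]
Then $D\subset(0,1]$, and $D$ can be written in unary in polynomial time. We
prove that
\begin{equation}\label{gap}
\alpha(D)\ge\frac nP-\frac\eta{2pP}\ \text{ if $\Psi$ is oracle satisfiable},
\qquad
\alpha(D)\le\frac nP-\frac\eta{pP}\ \text{ otherwise}.
\end{equation}
This will complete the reduction.

\medskip
\textbf{Step 4}. The first inequality in \eqref{gap}.

Let $\cC(x)$ be the clique of the tile $T(x)$ from Step 2, and put
$Q=q_0q_1\cdots q_k$. By the Chinese remainder theorem, each $t\in\bR$ has
unique coordinates $y_i(t)\in\{0,\dots,q_i-1\}$, $0\le i\le k$, with
\[
\lfloor Qt\rfloor\equiv\sum_{i=0}^ky_i(t)\,Q/q_i\pmod Q .
\]
For $t$ uniform on $[0,1)$, these coordinates are independent and uniform.
Adding $1/q_i$ to $t$ raises $y_i$ by one modulo $q_i$ and fixes the other
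coordinates.

Let $A$ be the periodic set of all $t$ such that $P\le y_0<q_0-P$,
$y_i<q_i-1$ for $i\ge1$, and
\[
y_0\bmod P\in\big\{z_v:\ v\in\cC\big((y_1,\dots,y_k)\bmod p\big)\big\}.
\]
Adding an element of $D$ to a point of $A$ causes no wrap-around in any
coordinate. So if $t$ and $t+j/q_0$ lie in $A$ and $0<j<P$, then
$j\bmod P\in\Delta_0$. If $t$ and $t+1/q_i+j/q_0$ lie in $A$ and $|j|<P$, then
$j\bmod P\in\Delta_i$, because neighbouring tiles match. Hence $A$ avoids $D$.
Its density is at least
\[
\frac nP\Big(1-\frac{3P}{q_0}-\frac k{q_1}\Big)\ge\frac nP-\frac\eta{2pP}.
\]

\medskip
\textbf{Step 5}. The second inequality in \eqref{gap}.

Suppose that $\alpha(D)>(n-\eta/p)/P$. Take a nearly extremal set $A$ in a long
interval. For $t\in\bR$ and $y$ in the box $\{0,\dots,p-1\}^k$, put
\[
A_y=\Big\{j\in\{0,\dots,P-1\}:\ t+\frac j{q_0}+\sum_{i=1}^k\frac{y_i}{q_i}\in A\Big\}
\subset\bZ_P .
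\]
By averaging over $t$, we can fix $t$ so that the mean of $|A_y|$ over the box
exceeds $n-\eta/p$.

Since $A$ avoids $D$, the nonzero differences within $A_y$ lie in $\Delta_0$.
Likewise $A_{y+\be_i}-A_y\subset\Delta_i$. By Lemma \ref{frame},
$A_y=o+\epsilon\{z_v:v\in\cC_y\}$ for a frame $(o,\epsilon)$ and a clique
$\cC_y$. In particular $|A_y|\le n$.

Call $y$ \emph{full} if $|A_y|=n$. A full site has a unique frame, with sign
$\epsilon(y)$, and it has a tile, with point $\xi(y)$. At most a fraction
$\eta/p$ of the sites are not full. So in each direction, at most a fraction
$\eta$ of the lines of the box contain a site that is not full.

Suppose that $y$ and $y+\be_i$ are full. All differences in
$A_y\cup A_{y+\be_i}$ lie in $Z-Z$, so the two sites have the same frame. By
Lemma \ref{frame}(i), their tiles match in direction $i$. They match in this
order if $\epsilon(y)=1$, and in the reverse order if $\epsilon(y)=-1$. Along
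an $i$-line of full sites, the polynomials $g_{F,i}$ are therefore constant,
and so is the pair
\[
\pi(y):=\big(\epsilon(y),\ \xi(y)-\epsilon(y)y\big)\in\{\pm1\}\times\bF_p^k .
\]

Join two independent uniform sites by changing one coordinate at a time. The
$i$th step lies on a uniformly distributed $i$-line. With probability at least
$1-k\eta$, all $k$ lines consist of full sites, and then $\pi$ agrees at the
two ends. Hence $\pi$ is defined and equal to one pair $(\epsilon,\xi^0)$ on a
fraction at least $1-k\eta$ of the box. Call these sites \emph{typical}. In
each direction, all but a fraction $(k+1)\eta$ of the lines consist of typical
sites.

Identify the box with $\bF_p^k$ through $x=\xi^0+\epsilon y$. This preserves
the $i$-lines, and $\xi(y)=x$ at typical sites. For each unknown $F$, let
$f_F(x)$ be the value of $F$ in the tile at $x$ if that site is typical, and
$0$ otherwise. On an $i$-line of typical sites, $f_F(x)=g_{F,i}(x_i)$ for a
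single polynomial $g_{F,i}$. Since $2k(k+1)\eta<\vartheta$, Lemma \ref{test}
gives a polynomial $\tilde F$ of the required degrees that differs from $f_F$
on a fraction at most $2k(k+1)\eta$ of the points.

The polynomials $\tilde F$ thus satisfy \eqref{id} on a fraction at least
\[
1-k\eta-2k(k+1)(4k+3)\eta\ge\tfrac12
\]
of $\bF_p^k$. By the Schwartz--Zippel lemma, they satisfy it identically. By
Step 1, $\Psi$ is oracle satisfiable.
\end{proof}

\begin{rmk}
Translation-invariant tiling problems were shown to be NEXP-complete by
Gottesman and Irani \cite{GI}. There a single defect in an exponentially large
region decides the answer. That would change $V$ only by an exponentially
small amount. The low-degree test is what gives the inverse polynomial gap in
\eqref{gap}.
\end{rmk}

\section{Application to Optimal Stochastic Control}

We return to \eqref{eq}. In the first two subsections, the data are $\kappa$,
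the tables of $a,b,c$, and the atoms and weights of a finitely supported $\mu$.
All of them are rational.

\subsection{The lower bound}

\begin{thm}\label{hard}
The gap problem for $V$ is NEXP-hard. This holds even if $U$ has four elements,
$\mu$ is uniform on its support, and all data are written in unary.
\end{thm}

\begin{proof}
Let $(D,\theta,N)$ be a unary instance from Theorem \ref{motzhard}, and let
$m=|D|$. Form the control problem of Corollary \ref{motz} with
$\kappa=1/(C_1mN)$, where $C_1$ is a large absolute integer. All its numerators
and denominators are polynomially bounded.

We have $4\Phi'(\frac12)>1$. So the main term in Corollary \ref{motz} increases
by at least $\kappa^3/(mN)=C_1\kappa^4$ when $\alpha(D)$ increases by $1/N$.
The error term is $O(\kappa^4)$, with a constant independent of $C_1$. Let
$\theta'$ be a rational within $\kappa^4$ of the main term evaluated at
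$\alpha=\theta+1/(2N)$. It can be computed in polynomial time. For $C_1$ large
enough, $\alpha(D)\ge\theta+1/N$ implies $V\ge\theta'+\kappa^4$, and
$\alpha(D)\le\theta$ implies $V\le\theta'$.
\end{proof}

\begin{cor}\label{uncond}
There is $c_0>0$ such that no deterministic algorithm computes $V$ within $1/N$
in time $O(2^{\ell^{c_0}})$, where $\ell$ is the total length of the data and
of $N$, all in unary. No nondeterministic algorithm solves the gap problem for
$V$ in this time either.
\end{cor}

\begin{proof}
By the nondeterministic hierarchy theorem \cite{SFM}, some language is
decidable in nondeterministic time $2^n$ but not in nondeterministic time
$O(2^{\sqrt n})$. Reduce it to the gap problem for $V$, with outputs of length
$O(n^{C})$, and take $c_0=1/(3C)$. An approximation within $1/(3N)$ solves the
gap problem, so both assertions follow.
\end{proof}

\begin{rmk}
The same hardness holds for a simpler system with delayed inputs. Consider
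maximizing $E[X(1)^2]$ subject to $dX=(v-\kappa\,\mu*v)\,dW$ and $X(0)=0$,
where $v$ takes values in $K$ and has a fixed past. By Lemma \ref{gamma} this
value is $\gamma+O(\lambda)$. So \eqref{ga} and Theorem \ref{motzhard} apply.
\end{rmk}

\subsection{The upper bound}

The controller may have to switch exponentially often. We show that it needs to
observe the noise only polynomially often.

\begin{thm}\label{member}
The gap problem for $V$ is in NEXP, also when the data are written in binary.
Hence it is NEXP-complete.
\end{thm}

\begin{proof}
Let $n=C_2N$, where $C_2$ is a large absolute integer. Put $n_1=n^2$,
$n_2=n^6$ and $n_3=n^9$.

\medskip
\textbf{Step 1}. Freezing the state.

Let $t_k=2k/n_1$. For a control $u$, define
\[
\bar Y(t)=1+\int_0^t\mathsf b(r,\hat Y,u)\,dr+\int_0^t\mathsf s(r,\hat Y,u)\,dW(r),
\qquad\hat Y=\bar Y(t_k)\ \text{on }[t_k,t_{k+1}).
\]
The usual estimates for the Euler scheme give $E\sup_t|\hat Y(t)|^2\le C$ and
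$\sup_tE|Y(t)-\hat Y(t)|^2\le C/n_1$, uniformly in $u$. So
$\hat V:=\sup_uE(R*\hat Y)(2)$ satisfies $|V-\hat V|\le C/n$.

\medskip
\textbf{Step 2}. A decision problem with polynomially many rounds.

Split each $[t_k,t_{k+1})$ into $n_2$ equal intervals, and list all these
intervals in order as $I_0,I_1,\dots$. Quantize the standard normal law to get
a symmetric random variable $\zeta$ with $E\zeta^2\le2$. We take it uniform on
a polynomially long list of rationals, and within Wasserstein distance $1/n_3$
of the normal law.

A \emph{position} consists of a step path $y$ with steps at the $t_k$, a running
value $x$, and the control used so far. Initially $x=y(0)=1$. In round $j$ the
controller chooses a Borel function $I_j\to U$. Then an independent copy
$\zeta_j$ of $\zeta$ is drawn, and $x$ increases by
\begin{equation}\label{round}
\int_{I_j}\mathsf b(t,y,u)\,dt
+\zeta_j\Big(\int_{I_j}\mathsf s(t,y,u)^2\,dt\Big)^{1/2}.
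\end{equation}
At each time $t_k$, the running value becomes the next value of $y$. The payoff
is $(R*y)(2)$.

Let $H_j$ be the optimal expected payoff as a function of the position before
round $j$. Then $H_j$ is the supremum of $EH_{j+1}$ over the choices in round
$j$. The square root in \eqref{round} is a seminorm in $y$. Play the same
strategy from two positions with the same past control, and apply the
inequalities of Doob and Gronwall. This shows that $H_j$ is $C$-Lipschitz in
$(y,x)$ for the supremum norm. Consequently, replacing $\zeta_j$ by a standard
normal variable changes $EH_{j+1}$ by at most $C\sup|y|/n_3$.

The expected payoff is also continuous in the control for convergence in
measure, uniformly in the later choices. Hence $H_j$ is Borel, and nearly
optimal choices can be made measurably from a countable dense family.

\medskip
\textbf{Step 3}. We have $|\hat V-H_0|\le C/n$.

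At the start of each $I_j$, make a $1/n_3$-optimal choice for the current
position $(\hat Y,\bar Y,u)$. This defines a control. Under it,
$\int_{I_j}\mathsf s\,dW$ is conditionally Gaussian, with the variance that
appears in \eqref{round}. Each round therefore loses at most $C/n_3$ in
expectation, and $\hat V\ge H_0-Cn_1n_2/n_3$.

Conversely, let $u$ be any control, and fix $k$. Put
$M(t)=\int_{t_k}^t\mathsf s(r,\hat Y,u)\,dW(r)$ on $[t_k,t_{k+1}]$, and continue
$M$ after $t_{k+1}$ with the increments of $W$. Write
$M(t)=\tilde W(\Theta(t))$ with $\Theta=\langle M\rangle$. Here $\tilde W$ is a
Brownian motion in the time-changed filtration $\{\cG_r\}$, each $\Theta(t)$ is
a stopping time, and $\cF_t\subset\cG_{\Theta(t)}$ for $t\ge t_k$.

On each $I_j\subset[t_k,t_{k+1})$, the clock $\Theta$ increases by at most
\[
\rho:=\frac C{n_2}\sup_{t\le t_k}|\hat Y(t)|^2,
\]
and $\rho$ is $\cG_0$-measurable. Define
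\[
M'(t):=\tilde W(\rho+\Theta(t))-\tilde W(\rho).
\]
If $I_j=[t',t'')$, then $\Theta(t'')\le\rho+\Theta(t')$. So the control on
$I_j$ and the variable $\Theta(t'')$ are $\cG_{\rho+\Theta(t')}$-measurable, as
is $M'(t')$. Given this $\sigma$-field, $M'(t'')-M'(t')$ is centred Gaussian
with variance $\int_{I_j}\mathsf s^2\,dt$.

Use $M'$ in place of $M$ in the running value on $[t_k,t_{k+1}]$. By the
preceding paragraph, $EH_{j+1}\le EH_j+C/n_3$ in each of these $n_2$ rounds.
Changing back to $M$ at time $t_{k+1}$ costs at most
\[
CE|M'(t_{k+1})-M(t_{k+1})|\le CE\sqrt\rho\le Cn_2^{-1/2}.
\]
Summing over $k$ gives
\[
\hat V\le H_0+C\big(n_1n_2^{-1/2}+n_1n_2/n_3\big)\le H_0+C/n .
\]

\medskip
\textbf{Step 4}. The certificate.

A strategy in Step 2 is a tree with $2^{\poly(\ell)}$ nodes, each carrying a
function $I_j\to U$. Let $Q\le2^{\poly(\ell)}$ be a common denominator of the
atoms of $\mu$ and the endpoints of the $I_j$. Call the intervals
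$[i/Q,(i+1)/Q)$ \emph{cells}. For a step path $y$, the function $X=R*y$ is
constant on each cell. It can be computed in exponential time from the
recursion $X=y+\kappa\,\mu*X$.

A \emph{slot} is a node together with a cell in its interval. For each phase
$\omega\in[0,1)$, the strategy labels every slot by its control at time
$(i+\omega)/Q$. The delays preserve the phase. So the two integrals in
\eqref{round} are a linear form and a quadratic form in $y$. Their
coefficients depend linearly on the frequencies, over $\omega$, with which two
given slots carry two given labels. There are $2^{\poly(\ell)}$ such
frequencies.

Fix $\eps=2^{-\poly(\ell)}$, to be chosen small. By Chebyshev's inequality and
a union bound, some sample of $J=2^{\poly(\ell)}$ phases reproduces all the
frequencies within $\eps$. Divide each cell into $J$ equal parts, and use the
labels of the $i$th sampled phase on the $i$th part. For a fixed $y$, this
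changes \eqref{round} by at most $2^{\poly(\ell)}\sqrt\eps\,\sup|y|$, where the
polynomial does not depend on $\eps$. Moreover, \eqref{round} is Lipschitz in
$y$, and there are polynomially many rounds. A suitable $\eps$ thus makes the
change in the payoff less than $1/n$.

We conclude that some strategy that is constant on intervals of length
$1/(QJ)$ has expected payoff at least $H_0-2/n$. Such a strategy has a
description of exponential size. Its expected payoff can be computed within
$1/n$ in exponential time, by following all branches and rounding the square
roots to polynomially many digits. The algorithm guesses such a strategy, and
accepts if the computed payoff exceeds $\theta+1/(2N)$. Since
$|V-H_0|\le C/n$, it is correct when $C_2$ is large enough.
\end{proof}

\subsection{General delay measures}

Wei's problem allows any probability measure $\mu$. A general measure can be
presented by a program that, on input $j$, returns a finitely supported
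rational probability measure within Wasserstein distance $2^{-j}$ of $\mu$. In
this presentation no algorithm exists at all. The reason is more elementary
than Theorem \ref{hard}: the value is not weakly continuous in $\mu$.

\begin{cor}
There are fixed rational $\kappa,a,b,c$ and a number $\eps_0>0$ such that no
algorithm computes $V$ within $\eps_0$ from every such presentation of $\mu$.
\end{cor}

\begin{proof}
In $(H)$ take $K=\{-1,1\}$ and $\kappa=\frac12$. Let $\mu_\infty$ be uniform on
$(0,1]$. For $n\ge1$, let $\mu_n$ be uniform on the odd multiples of $2^{-n}$ in
$(0,1)$.

For $\mu_n$, the function $v(t)=(-1)^{\lfloor2^nt\rfloor}$ satisfies
$\mu_n*v=-v$, so $\gamma=(1+\kappa)^2$. For $\mu_\infty$ we have
$\operatorname{Re}\hat\mu_\infty(\xi)=\sin\xi/\xi\ge-\frac14$. Plancherel's
theorem then gives $\gamma\le1+\kappa/2+\kappa^2$. Fix a small rational $\tau$,
then a small rational $\lambda$, and dilate all these measures by $\lambda$. By
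Theorem \ref{value}, the value for every $\mu_n$ exceeds the value for
$\mu_\infty$ by at least some fixed $3\eps_0>0$.

To a Turing machine associate $\mu_n$ if it halts at step $n$, and $\mu_\infty$
if it never halts. This measure has the following presentation. Run the machine
for $j+1$ steps. Return $\mu_n$ if it has halted at step $n$, and $\mu_{j+1}$
otherwise. An algorithm for $V$ would therefore decide the halting problem.
\end{proof}

\begin{rmk}
The proof of Theorem \ref{hard} needs both the delayed controls in the diffusion
and an unbounded number of atoms. It gives no lower bound for a fixed number of
delays, or for neutral equations whose coefficients involve only the present
control. Corollary \ref{uncond} does not cover randomized algorithms. A
polynomial-time randomized algorithm for $V$ would imply
$\mathrm{NEXP}=\mathrm{BPP}$.
\end{rmk}

\end{document}
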